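# Synchronization of Nonlinear Circuits with Shunt Inductors in Diode Networks with Arbitrary Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions are derived for global synchronization of $N$ identical nonlinear circuits coupled through piecewise-linear diodes. Each circuit contains a shunt capacitor $C$, a shunt inductor $L$, and a Lipschitz nonlinear conductance with slope at least $-\sigma$. If the diodes and inductors have small enough resistance and $\sigma\sqrt{L/C}\le\sqrt2/N$, the circuits synchronize exponentially whenever the Kron-reduced network is weakly connected, whichever way the diodes point. For Liénard circuits, the critical value of $\sigma\sqrt{L/C}$ is infinite on strongly connected networks, exactly $2$ on all other unilaterally connected networks, and of order $1/N$ in the worst weakly connected case. Two further results assume lossless inductors and no interior nodes. For nearly harmonic Liénard circuits, an asymptotically exact condition is that the algebraic connectivity of the underlying undirected graph exceed $2\sigma$. If every pair of circuits is joined by one diode, all of the same large conductance, then all bounded solutions synchronize at any finite gain.

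## I. Introduction

Diodes and rectifiers appear throughout power and signal networks, and they conduct in one direction only. This paper studies global synchronization of the terminal voltages of nonlinear circuits that interact through such elements. The circuits belong to the class of Dhople, Johnson, Dörfler, and Hamadeh [1]: a passive linear one-port in parallel with a voltage-dependent current source of finite gain. We assume that the one-port contains a shunt capacitor and a shunt inductor. The diode network may have interior nodes, and it may be placed in parallel with a passive linear time-invariant (LTI) network. Synchronization through directed, nonlinear networks with diodes was left open in [1].

Unless the network is strongly connected, there is a cone of unsynchronized voltages on which every diode blocks. The circuits are uncoupled there, and the active sources can amplify their differences. We show that they synchronize nonetheless, even when no node can reach, or be reached from, all the others. For Liénard circuits and small resistances, Theorems 1 and 2 give the following classification.

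| Kron-reduced digraph | Critical value of $\sigma\sqrt{L/C}$ |
|---|---|
| strongly connected | $\infty$ |
| unilaterally but not strongly connected | exactly $2$ |
| weakly connected | at least $\sqrt2/N$, and $O(1/N)$ on some trees |
| not weakly connected | $0$ |

Existing global criteria largely rest on quadratic Lyapunov functions, passivity, or small-gain arguments [1]–[4]. In the setting above, a quadratic Lyapunov function need not exist (Section V-A). Tuna treats linear oscillators in dynamic networks with interior nodes [5]. He also uses averaging to obtain semiglobal practical synchronization of nonlinearly coupled harmonic oscillators [6]. Manfredi and Angeli characterize consensus of first-order monotone agents with one-sided interactions [7]. For such agents, diode coupling requires strong connectivity. The idea that oscillatory modes can be controlled from one side is classical [8], but that theory is linear and lets the input be chosen freely.

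Our main tool is a one-sided Poincaré inequality along trajectories (Lemma 4). It bounds all voltage differences by the forward losses of the diodes, with a constant that does not depend on the conductances. The mechanism is self-biasing: a reverse voltage builds up flux in the inductors, and the flux drives the diodes back into conduction. The network description uses monotone network theory [9], the nonlinear digraph Laplacian [10], and nonlinear Kron reduction [11]. The estimates that begin the proof of Lemma 4 are adapted from [12].

Section II fixes notation, and Section III describes the circuits and the network. Section IV derives the differential system. Section V proves the classification. Section VI treats nearly harmonic circuits and all-to-all networks. Examples follow in Section VII and open questions in Section VIII.

## II. Notation and Preliminaries

The Euclidean norm is $|\cdot|$, and $\|f\|_t^2=\int_0^t|f|^2$. We write $a_+=\max(a,0)$. The indicator vector of a set $U$ is $\mathbf 1_U$, the coordinate vectors are $e_j$, and $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. The letter $c$ denotes positive constants that may change from line to line.

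For nodes of a digraph, $j\to l$ means that a directed path leads from $j$ to $l$. A digraph is:

- *strongly connected* if $j\to l$ for all distinct $j,l$;
- *unilaterally connected* if $j\to l$ or $l\to j$ for all distinct $j,l$;
- *weakly connected* if it is connected once directions are ignored.

A nonempty proper set of nodes is *closed* if no path leaves it. A closed set exists exactly when the digraph is not strongly connected.

## III. System of Coupled Nonlinear Electrical Circuits

### A. Nonlinear Circuit Model

There are $N\ge2$ identical circuits. The linear subsystem of each has admittance

$$y_{\rm osc}(s)=Cs+\frac1{R+Ls}+y_1(s),\qquad C,L>0,\quad R\ge0. \tag{1}$$

Here $y_1$ is rational, proper, positive real, and stable (all poles in the open left half-plane). In parallel is a source $-g(v)$ with

$$-\sigma\le\frac{g(a)-g(b)}{a-b}\le\kappa\qquad(a\ne b),\qquad 0<\sigma\le\kappa<\infty. \tag{2}$$

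Put $y_0=\sqrt{C/L}$. In proofs we measure time in units of $\sqrt{LC}$ and conductance in units of $y_0$, so that $C=L=1$.

### B. Electrical Network Model

The diode network has boundary nodes $1,\dots,N$, any number of interior nodes, and a set $\mathcal E$ of directed edges, at most one per ordered pair. If $d_e$ is the anode potential minus the cathode potential, diode $e$ carries the current $k_e(d_e)_+$, where $k_e>0$. A resistor is a pair of antiparallel diodes. The largest forward resistance is $r=\max_e1/k_e$.

The *reduced digraph* has the boundary nodes as vertices, with an edge from $j$ to $l$ whenever $j\to l$ in the network. All connectivity assumptions refer to it. Interior nodes are eliminated by setting

$$\Psi(v)=\min\ \tfrac12\sum_ek_e(d_e)_+^2,\qquad p(v)=2\Psi(v), \tag{3}$$

where the minim is over the interior potentials. Thus $p$ is the power dissipated in the diodes.

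**Lemma 1.** *The function $\Psi$ is convex, positively homogeneous of degree two, and invariant under $v\mapsto v+a\mathbf 1$. Its gradient is Lipschitz and equals the vector of terminal currents, and $v^{\mathrm T}\nabla\Psi(v)=p(v)$. Moreover:*

1. *$\nabla\Psi(v)=\sum_{j\to l}f_{jl}(e_j-e_l)$, where $f_{jl}\ge0$ and $f_{jl}=0$ unless $v_j>v_l$.*
2. *If $j\to l$, then $(v_j-v_l)_+^2\le|\mathcal E|\,r\,p(v)$.*
3. *There is $v^\circ\perp\mathbf 1$ with $\nabla\Psi(v^\circ)=\nabla\Psi(v)$ and $|v^\circ|^2\le N|\mathcal E|\,r\,p(v)$.*

*Proof.* Clipping the interior potentials to $[\min v,\max v]$ does not increase the sum in (3), so the minimum is attained. The minimizers are the potentials that satisfy Kirchhoff's current law at the interior nodes. Convexity, homogeneity, and invariance are inherited from the sum.

Holding a minimizer fixed gives $\Psi(v+\delta)\le\Psi(v)+i^{\mathrm T}\delta+c|\delta|^2$, where $i$ collects the terminal currents. A convex function with this property has the Lipschitz gradient $i$. Euler's identity gives $v^{\mathrm T}i=p$.

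The potential decreases strictly along each conducting diode. The currents therefore decompose into flows along paths between boundary nodes, which proves 1). The Cauchy–Schwarz inequality gives $(\sum_e(d_e)_+)^2\le|\mathcal E|rp$, which proves 2).

For 3), let $J\subset\mathbb R$ be the union of the potential intervals spanned by conducting diodes. Replace each node potential $a$ by the length of $J\cap(-\infty,a]$. This preserves every forward voltage and keeps blocked diodes blocked. The new potentials carry the same currents and lie in $[0,\sum_e(d_e)_+]$. Subtract their boundary mean. ∎

An LTI network may be connected in parallel at the boundary nodes. Its Kron-reduced admittance $Y(s)$ is assumed rational, proper, stable, and positive real, with $Y\mathbf 1=0$ and $\mathbf 1^{\mathrm T}Y=0$. It need not be uniform or reciprocal. We use minimal realizations of $y_1$ and $Y$. The *Liénard case* is $y_1=0$, $Y=0$, which includes the dead-zone oscillator of [1], [2].

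## IV. Problem Statement and System Compartmentalization

### A. Global Synchronization

As in [1], a solution *synchronizes* if $v_j(t)-v_l(t)\to0$ for all $j,l$. Apply $\Pi$ to the inductor fluxes, the terminal voltages, and the states of the $N$ copies of $y_1$. Append the state of $Y$, and call the result $x=(\phi,v,\xi)$. From now on, $\phi$ and $v$ denote the projected vectors. The system *synchronizes exponentially* if $|x(t)|\le ce^{-\nu t}|x(0)|$ for all solutions, with fixed $c,\nu>0$.

### B. Compartmentalization of Linear and Nonlinear Subsystems

Let $\gamma$ be the projection of the vector of nonlinear currents $g(\cdot)$. The differential system, with auxiliary inputs $w=(w_1,w_2)$, is

$$\begin{aligned}\dot\phi&=v+w_1,\qquad \dot v=-\phi-\gamma-\iota-\nabla\Psi(v)+w_2,\\ \dot\xi&=A\xi+Bv,\qquad \iota=H\xi+Gv,\end{aligned} \tag{4}$$

together with

$$\gamma_j-\gamma_l=\theta_{jl}(t)(v_j-v_l),\qquad-\sigma\le\theta_{jl}\le\kappa. \tag{5}$$

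The vectors $\phi,v,\gamma,\iota,w_1,w_2$ lie in $\mathbf 1^\perp$. The coupled circuits correspond to $w=(-R\phi,0)$.

The matrix $A$ is Hurwitz, and passivity provides $P\succeq0$ with $\frac d{dt}\frac12\xi^{\mathrm T}P\xi\le\iota^{\mathrm T}v$. Summing (5) over pairs gives $\gamma^{\mathrm T}v\ge-\sigma|v|^2$ and $|\gamma|\le\kappa|v|$. Hence, for the coupled circuits, $E=\frac12(|\phi|^2+|v|^2+\xi^{\mathrm T}P\xi)$ satisfies

$$E(t)+\int_0^t\big(p+R|\phi|^2\big)\le E(0)+\sigma\|v\|_t^2. \tag{6}$$

**Lemma 2.** *If $\|v\|_t\le c|x(0)|$ for all solutions and all $t$, then the system synchronizes exponentially.*

*Proof.* We have

$$\tfrac d{dt}(\phi+v)=-(1+R)(\phi+v)+(2+R)v-\gamma-\iota-\nabla\Psi(v). \tag{7}$$

Thus $\phi+v$ and $\xi$ are stable filters of signals controlled by $v$. It follows that $S(t)=\int_t^\infty|x|^2\le c|x(t)|^2=-c\dot S(t)$, so $S$ decays exponentially (this is Datko's argument [13]). Finally, $|\dot x|\le c|x|$ implies $|x(t)|^2\le cS(t)$. ∎

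## V. Global Synchronization in Networks with Arbitrary Orientations

### A. Identifying the Voltages That the Network Blocks

Define the *blocking cone*

$$K=\{v\perp\mathbf 1:\ v_j\le v_l\text{ whenever }j\to l\}.$$

By Lemma 1, $\nabla\Psi=0$ on $K$. Strong connectivity means $K=\{0\}$. Otherwise, define the half-aperture $\vartheta$ of $K$ by

$$\cos\vartheta=\max_{|\ell|=1}\ \min_{v\in K,\ |v|=1}\ell^{\mathrm T}v.$$

**Lemma 3.** *If the reduced digraph is weakly but not strongly connected, then $\cos\vartheta>1/(\sqrt2N)$.*

*Proof.* Choose a spanning tree. For each tree edge $e$, directed from $j$ to $l$, let $U_e$ be the side containing $l$, and put $\beta_e=|\Pi\mathbf 1_{U_e}|$. Every $v\in K$ equals $\sum_e(v_l-v_j)\Pi\mathbf 1_{U_e}$. Hence $|v|\le\ell^{\mathrm T}v$, where $\ell=\sum_e\beta_e(e_l-e_j)$.

The number $\beta_e^2$ is at most the size of either side of $e$. The far sides of the edges at a node $j$ are disjoint, so $\ell_j^2\le N\deg(j)$, with degrees taken in the tree. Therefore $|\ell|^2\le2N(N-1)$. ∎

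Consider the Liénard case with $R=0$, $g(v)=-\sigma v$, and a closed set $U$. The states $(\phi,v)=(a\,\Pi\mathbf 1_U,b\,\Pi\mathbf 1_U)$ with $b\ge0$ obey the unstable linear equations of an uncoupled circuit. A quadratic form that decreases along a linear field on a half-plane does so on the whole plane. Hence no quadratic Lyapunov function exists, whatever the conductances.

### B. Sufficient Conditions for Global Synchronization

**Theorem 1.** *Assume (1), (2), and one of the following:*

- *(a) The reduced digraph is strongly connected.*
- *(b) It is weakly but not strongly connected, and $\sigma<2y_0\cos\vartheta$. This inequality holds whenever $\sigma\le\sqrt2\,y_0/N$.*
- *(c) It is unilaterally connected, the Liénard case holds, and $\sigma<2y_0$.*

*Then there is $r_0>0$ such that the system synchronizes exponentially whenever $r\le r_0$ and $R\le r_0$. The number $r_0$ depends only on the network digraph and on $C,L,y_1,Y,\sigma,\kappa$.*

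The ratios of the conductances are unrestricted. The theorem follows from the next inequality, which is proved in Appendix A.

**Lemma 4.** *Assume (a), (b), or (c), with $\sigma=\kappa=0$ also allowed. There is $M$, independent of the conductances, such that every solution of (4)–(5) on $[0,\infty)$ with locally square-integrable $w$ satisfies*

$$\|v\|_t^2\le M\Big(|x(0)|^2+r\int_0^tp+\|w\|_t^2\Big),\qquad t\ge0. \tag{8}$$

*Proof of Theorem 1.* Insert $w=(-R\phi,0)$ in (8), and use (6):

$$\|v\|_t^2\le M|x(0)|^2+Mr_0\big(E(0)+\sigma\|v\|_t^2\big).$$

Take $r_0=1/(2M\sigma)$ and apply Lemma 2. ∎

### C. Necessity of the Gain Conditions

**Theorem 2.** *Consider the Liénard case with $R=0$ and $g(v)=-\sigma v$. Some solution has unbounded voltage differences in each of the following situations.*

- *(a) The reduced digraph is not weakly connected. The conductances are arbitrary.*
- *(b) It is not strongly connected, and $\sigma\ge2y_0$. The conductances are arbitrary.*
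- *(c) The network is a suitable oriented tree with $N$ nodes, and $\sigma$ is a suitable number at most $c\,y_0/N$. Here $c$ is absolute, and both $N$ and the smallest conductance can be taken arbitrarily large.*

*Proof.* In (a), let $U$ be a weak component. Both $\pm\Pi\mathbf 1_U$ lie in $K$, so $\phi=a(t)\Pi\mathbf 1_U$ is a solution whenever $\ddot a-\sigma\dot a+a=0$. In (b), let $U$ be closed, and take $a=e^{st}$ with $s$ a positive root of $s^2-\sigma s+1$. Then $v\in K$, and no diode conducts. Part (c) is proved in Appendix B. ∎

These solutions have zero mean and can be scaled down. So if $g(v)=-\sigma v$ only near zero, as for the dead-zone oscillator, the synchronized set is still Lyapunov unstable in these situations. For such $g$ we do not claim that attractivity fails; compare Theorem 4.

## VI. Global Synchronization in Networks Without Interior Nodes

Throughout this section, $R=0$ and there are no interior nodes.

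### A. An Explicit Condition for Nearly Harmonic Circuits

Let $\Lambda$ be the Laplacian defined by $v^{\mathrm T}\Lambda v=\sum_ek_ed_e^2$, and let $\lambda_2$ be its algebraic connectivity. Neither depends on the orientations.

**Theorem 3.** *Consider the Liénard case.*

1. *For every $N$ and $\delta>0$ there is $\varepsilon>0$ with the following property. If $\kappa\le\varepsilon y_0$, every diode network with*
$$\lambda_2\ge(2+\delta)\,\sigma \tag{9}$$
*synchronizes exponentially. No upper bound on the conductances is needed.*
2. *Fix the conductances and $\sigma$ with $\lambda_2<2\sigma$, and let $g(v)=-\sigma v$. For all large $y_0$, some solution has unbounded voltage differences.*

A resistor counts twice in $\Lambda$. For resistive networks, (9) therefore recovers the condition of [1] up to the margin $\delta$.

*Proof.* 1) Here $c$ depends only on $N$. Fix $t$ and put $V=\|v\|_t$. By Lemma 2 it suffices to bound $V$ by a multiple of $|x(0)|$, so we may assume $|x(0)|^2\le\varepsilon V^2$. Then (6) gives $E(t)+\int_0^tp\le2\varepsilon V^2$.

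Call a diode *large* if $k_e\ge\sqrt\varepsilon$. Let $Q$ be the orthogonal projector onto vectors that are constant on each weak component of the graph of large diodes. Regard $\gamma$ and the currents of the other diodes as an input $w_2$, so that $|w_2|\le c\sqrt\varepsilon|v|$. Apply Lemma 4 with $\sigma=\kappa=0$ to each component. Only finitely many digraphs can occur, so

$$\|v-Qv\|_t^2\le c\sqrt\varepsilon\,V^2. \tag{10}$$

Let $a$ and $b$ be the differences of $Q\phi$ and $Qv$ across a diode $e$. They satisfy $\dot a=b$ and $\dot b=-a+f$, with $\|f\|_t\le c\sqrt\varepsilon V$. Arguing as in (7) gives $\|a\|_t+\|b\|_t\le cV$.

The function $b|b|$ has zero mean on circles about the origin. Hence there is a $C^1$ function $W(a,b)$, homogeneous of degree two, with $b\,\partial_aW-a\,\partial_bW=b|b|$. Integrating $\dot W=b|b|+f\,\partial_bW$ gives $|\int_0^tb|b|\,|\le c\sqrt\varepsilon V^2$. Now use (10) and the identity $2d_+^2=d^2+d|d|$:

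$$\int_0^t(d_e)_+^2\ge\tfrac12\int_0^td_e^2-c\,\varepsilon^{1/4}V^2. \tag{11}$$

Truncate the conductances to $k_e'=\min(k_e,\beta\sigma)$, and let $\lambda_2'$ be the resulting algebraic connectivity. By Thomson's principle, $1/\lambda_2$ is the largest energy of an electrical flow whose injection vector has unit norm. Such a flow is at most $\sqrt N$ on each edge. Hence

$$1/\lambda_2'\le1/\lambda_2+N^3/(\beta\sigma).$$

Choose $\beta=\beta(N,\delta)$ so that $\lambda_2'\ge(2+\delta/2)\sigma$. For small $\varepsilon$, (6) and (11) give

$$E(0)+\sigma V^2\ge\sum_ek_e'\int_0^t(d_e)_+^2\ge(1+\delta/8)\,\sigma V^2,$$

which is the required bound.

2) Put $\varepsilon=1/y_0$ and $z=\phi+\mathrm jv$, where $\mathrm j^2=-1$. With $\sigma$ and $\Psi$ in physical units,

$$\dot z=-\mathrm jz+\mathrm j\varepsilon\big(\sigma v-\nabla\Psi(v)\big).$$

The map $\nabla\Psi(v)-\frac12\Lambda v$ is even, so it produces no first harmonic from a sinusoid. Variation of constants gives

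$$z(2\pi)=\big[I+\pi\varepsilon(\sigma I-\tfrac12\Lambda)\big]z(0)+O(\varepsilon^2|z(0)|).$$

Split $z=z'+z''$ orthogonally, with $z'$ in the $\lambda_2$-eigenspace of $\Lambda$ on $\mathbf 1^\perp$. For small $\varepsilon$, this map preserves the cone $|z'|\ge|z''|$ and expands $|z'|$ there by a fixed factor. ∎

### B. All-to-All Networks and Arbitrary Gain

The next result has no gain restriction and allows any $y_1$ and $Y$ as in Section III. It therefore covers relaxation and chaotic oscillations. For $N=2$ it concerns a single diode.

**Theorem 4.** *Suppose every pair of circuits is joined by exactly one diode, oriented arbitrarily, and all diodes have conductance $k$. For any $\sigma$ and $\kappa$ there is $k_0$ such that, for $k\ge k_0$, every solution with bounded $x$ synchronizes.*

*Proof.* By Theorem 1 we may assume that closed sets exist. Choose coordinates in which $\xi^{\mathrm T}A\xi\le-\alpha|\xi|^2$ with $\alpha>0$, and put $z=|v|+|\xi|$. Constants below are independent of $k$.

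Let $a$ be the small root of $a+1/a=Nk/2$, and put $\zeta=\phi+av$. With sums over diodes from $j$ to $l$,

$$\nabla\Psi(v)=\tfrac{Nk}2v+\tfrac k2\sum|v_j-v_l|(e_j-e_l).$$

Consequently,

$$\dot\zeta+a\zeta=\frac{1+a^2}N\sum|v_j-v_l|(e_l-e_j)-a(\gamma+\iota). \tag{12}$$

For a closed set $U$, every pair $j\notin U$, $l\in U$ carries a diode directed into $U$. The sum of $|v_j-v_l|$ over these pairs is at least $|v|/\sqrt N$. Define

$$Z_U=\mathbf 1_U^{\mathrm T}\zeta-\delta(|\zeta|+|\xi|).$$

By (12), for a small fixed $\delta>0$ and all large $k$,

$$\dot Z_U+aZ_U\ge c_1z\qquad\text{almost everywhere},\quad c_1>0. \tag{13}$$

If some $Z_U$ is never positive, then $\int_0^\infty e^{at}z\,dt<\infty$. Since $\dot v$ is bounded, $v\to0$. Otherwise, after a time shift, all $Z_U$ are positive for all $t\ge0$.

Consider the region $\mathcal R=\{|v|\le\tau|\phi|,\ |\xi|\le\sqrt\tau|\phi|\}$, where $\tau$ is small and is fixed before $k$. Outside $\mathcal R$ we have $Z_U\le cz/\tau$. By (13), $Z_U$ grows exponentially there when $k$ is large. A bounded solution must therefore enter $\mathcal R$.

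In $\mathcal R$, positivity of $Z_U$ gives $\mathbf 1_U^{\mathrm T}\phi\ge\frac\delta2|\phi|$. The vectors $\Pi\mathbf 1_U$ generate $K$, as one sees from superlevel sets. Also, $v$ lies within $c\sqrt{p/k}$ of $K$: replace $v_l$ by the maximum of $v$ over $l$ and its predecessors, and use Lemma 1. Hence, for some $c_2>0$,

$$\phi^{\mathrm T}v\ge2c_2|\phi||v|-c|\phi|\sqrt{p/k}.$$

For small $\tau$, the voltage equation then yields

$$\tfrac d{dt}\tfrac12|v|^2\le-c_2|\phi||v|+c|\phi|^2/k\qquad\text{in }\mathcal R. \tag{14}$$

We also have $\frac d{dt}|\xi|\le(-\alpha\sqrt\tau+c\tau)|\phi|$ when $|\xi|=\sqrt\tau|\phi|$, and $|\dot\phi|\le\tau|\phi|$. Together with (14), these show that the solution cannot leave $\mathcal R$ when $\tau$ is small and $k$ is large.

Restart time at entry. From (6), (7), and $|\nabla\Psi|^2\le ckp$, we get $\|\phi\|_t^2\le ck(|x(0)|^2+\|v\|_t^2)$. Thus (14) gives

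$$\|v\|_t^2\le\tau\int_0^t|\phi||v|\le c\tau\big(|x(0)|^2+\|v\|_t^2\big),$$

with $c$ independent of $\tau$. For small $\tau$, $v$ is square integrable, and Barbalat's lemma gives $v\to0$. ∎

## VII. Case Studies

### A. Two Liénard Circuits and One Diode

With $R=0$ and $g(v)=-\sigma v$, the flux difference obeys

$$\ddot\psi-\sigma\dot\psi+\psi+2k(\dot\psi)_+=0,$$

and $\lambda_2=2k$. Put $\beta(s)=\exp(\pi s/\sqrt{4-s^2})$. For $\sigma<2$, a blocked half-swing multiplies $|\psi|$ by $\beta(\sigma)$. A conducting half-swing divides it by $\beta(2k-\sigma)$, or converges to zero without reversing if $2k-\sigma\ge2$. So all solutions synchronize exactly when $\sigma<2y_0$ and $\lambda_2>2\sigma$. Both constants from Theorems 1–3 are attained.

### B. Chua's Circuits

The shunt inductor cannot simply be omitted. With the parameters of [1], Chua's circuit has equilibria at terminal voltages $\pm1.5$ V. If $U$ is closed, place the circuits in $U$ at the positive equilibrium and the others at the negative one. No diode conducts, so these circuits require strong connectivity.

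### C. Nonidentical Circuits with Different Loads

Let $C_j$, $L_j$, and $g_j$ depend on the node, let $R=0$, and attach any passive linear loads. In this subsection $v$ and $\phi$ are not projected. Suppose $P_0=\sum_j\sup_a(-a\,g_j(a))<\infty$.

The stored energy plus $\int_0^tp$ is at most a constant plus $P_0t$, so the fluxes are $O(\sqrt t)$. For $j\to l$ we have

$$|v_j-v_l|=2(v_j-v_l)_+-(\dot\phi_j-\dot\phi_l).$$

Lemma 1 therefore gives

$$\limsup_{t\to\infty}\frac1t\int_0^t|v_j-v_l|\le2\sqrt{|\mathcal E|\,rP_0}.$$

On a weakly connected network, all time-averaged errors thus vanish as $r\to0$, for any orientation and any such heterogeneity. With ideal diodes, $v_j\le v_l$, and the same identity makes $v_l-v_j$ integrable whenever the fluxes are bounded. Such a solution synchronizes perfectly if its voltages are uniformly continuous.

## VIII. Concluding Remarks and Directions for Future Work

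Circuits with low-loss shunt inductors can be synchronized through diodes of any orientation. For Liénard circuits, the three classical kinds of digraph connectivity correspond to three regimes of admissible gain, and we determined each: two exactly, and the third up to a constant factor in the worst case.

The constants $r_0$ in Theorem 1 and $\varepsilon$ in Theorem 3 come from a compactness argument and are not explicit. The model also omits forward threshold voltages and inductance in series with the diodes. Other open problems are the exact critical gain of a given weakly connected network, and the class of networks to which Theorem 4 extends.

## Appendix

### A. Proof of Lemma 4

We first show that motion confined to a cone must stop.

**Lemma 5.** *Let $v=\dot\psi$ be continuous on $[t_0,\infty)$. Suppose $\ell^{\mathrm T}v\ge a|v|$, where $|\ell|=1$ and $0\le\sigma<2a$. If*

$$|\psi|^2+|v|^2\le W(t):=W_0+2\sigma\int_{t_0}^t|v|^2,$$

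*then $v$ is integrable.*

*Proof.* Otherwise $s=\ell^{\mathrm T}\psi$ increases to infinity. When $s>0$, the inequality $2|v|s\le W$ gives

$$\dot W\le2\sigma|v|\dot s/a\le(\sigma/a)\,W\dot s/s.$$

Hence $s^2\le W\le cs^{\sigma/a}$ for large $t$, which is impossible. ∎

In the rest of this appendix, constants do not depend on the conductances.

**Step 1: Uniform estimates.** Let $u(\phi)\in\mathbf 1^\perp$ solve $u+\nabla\Psi(u)=-\phi$. By monotonicity of $\nabla\Psi$, this map is $1$-Lipschitz. It is also positively homogeneous. Define

$$F^2=|v|^2+|\xi|^2+|u(\phi)|^2,$$

so that $F\le|x|$. Fix $t_0$, and put

$$u_0=u(\phi(t_0)),\qquad\eta=\phi-\phi(t_0),\qquad f=w_2-\eta-\gamma-\iota.$$

Then $\dot v+\nabla\Psi(v)-\nabla\Psi(u_0)=u_0+f$. Let

$$\Phi(v)=\Psi(v)-\Psi(u_0)-\nabla\Psi(u_0)^{\mathrm T}(v-u_0)\ge0.$$

Multiply the equation by $v-u_0$ and use convexity, and then multiply it by $\dot v$. This gives

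$$\tfrac d{dt}\tfrac12|v-u_0|^2+\Phi\le(u_0+f)^{\mathrm T}(v-u_0), \tag{15}$$

$$\dot\Phi+\tfrac12|\dot v|^2\le\tfrac12|u_0+f|^2. \tag{16}$$

Apply Grönwall's inequality to $|v-u_0|^2+|\eta|^2+|\xi|^2$, and note that $|u(\phi)|\le|u_0|+|\eta|$. This bounds $F$ and $\int\Phi$. Next, integrate (16) from a time in $[t_0,t_0+1]$ at which $\Phi$ is at most its average over that interval. For $s\ge0$ we obtain

$$F(t_0+s)^2+\int_{t_0+\min(1,s)}^{t_0+s}|\dot v|^2\le c_s\Big(F(t_0)^2+\int_{t_0}^{t_0+s}|w|^2\Big), \tag{17}$$

with $c_s$ nondecreasing in $s$.

Now let $m$ be the supremum of $|v|+|\xi|$ on $[t_0,t_0+1]$ plus the $L^2$ norm of $w$ there. Integrating (15) over this interval gives $|u_0|^2\le cm|u_0|+cm^2$. Hence

$$F(t_0)\le cm. \tag{18}$$

**Step 2: A contraction claim.** Put $h=rp+|w|^2$. We claim that there are $T$ and $M_0$ such that every solution, for any conductances, satisfies

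$$F(t)^2\le\tfrac12F(0)^2+M_0\int_0^th\qquad\text{for some }t\in[1,T]. \tag{19}$$

The claim implies the lemma. Indeed, applying it repeatedly gives times $0=t_0<t_1<\cdots$, with gaps in $[1,T]$, such that

$$\sum_{t_n\le t}F(t_n)^2\le2F(0)^2+2M_0\int_0^th.$$

Using (17) on each gap then gives (8).

Suppose the claim is false. For each $n$, take conductances and a solution that violate it with $T=M_0=n$. By (17), $F_n(0)>0$ for large $n$, so we may scale to $F_n(0)=1$. For fixed $t\ge1$ and large $n$,

$$n\int_0^th_n\le c_t\Big(1+\int_0^th_n\Big).$$

Thus $h_n\to0$ locally in $L^1$. By (17), $v_n$ is locally bounded in $H^1$ on $[1,\infty)$.

Choose $s_n\in[1,2]$ at which (4) holds, $|\dot v_n(s_n)|$ is bounded, and $h_n(s_n)\to0$. Define

$$i_n^\circ=\nabla\Psi_n(v_n(s_n)),\qquad\psi_n=\phi_n+i_n^\circ,\qquad\rho_n=\nabla\Psi_n(v_n)-i_n^\circ.$$

The vectors $i_n^\circ$ need not be bounded. However, (4) shows that $\psi_n(s_n)$ is bounded, and then that $\rho_n$ is locally bounded in $L^2$.

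Pass to a subsequence on $[1,\infty)$. We may assume that $\psi_n,v_n,\xi_n$ converge locally uniformly, that $\dot v_n,\rho_n$ converge weakly in local $L^2$, and that the coefficients in (5) converge weak-$*$. The limit satisfies (5), the equations for $\xi$ and $\iota$, and

$$\dot\psi=v,\qquad\dot v=-\psi-\gamma-\iota-\rho,\qquad v\in K,\qquad\rho^{\mathrm T}v\ge0. \tag{20}$$

Here $v\in K$ follows from Lemma 1, part 2). Part 3) supplies $v_n^\circ\to0$ with $\nabla\Psi_n(v_n^\circ)=i_n^\circ$. Monotonicity gives $\rho_n^{\mathrm T}(v_n-v_n^\circ)\ge0$, which yields the last inequality almost everywhere.

**Step 3: The limiting voltage is integrable.** In case (a), $v=0$. In case (b), (20) gives

$$\tfrac d{dt}\big(|\psi|^2+|v|^2+\xi^{\mathrm T}P\xi\big)\le2\sigma|v|^2,$$

and Lemma 5 applies with $a=\cos\vartheta$.

In case (c), $\iota=0$, and the strong components are linearly ordered along the paths. The limit $v$ is constant on each component and nondecreasing in this order.

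For each cut between consecutive components, let $I_n(t)$ be the sum of the entries of $\nabla\Psi_n(v_n(t))$ over the nodes before the cut. By Lemma 1, $I_n\ge0$. Moreover, if the limiting voltage gap at the cut is positive at some time, then $I_n=0$ near that time for large $n$. Pass to a subsequence on which each $I_n(s_n)$ converges in $[0,\infty]$.

If this limit is infinite, the gap is identically zero, because $I_n-I_n(s_n)$ is locally bounded in $L^2$. Merge components across all such cuts. This produces ordered blocks, of sizes $N_b$, on each of which $v$ is constant.

At the cut after block $b$, the currents converge weakly to some $I^b\ge0$, which vanishes wherever the gap is positive. Set $I^b=0$ before the first block and after the last. The average of $\rho$ over block $b$ is $(I^b-I^{b-1})/N_b$ plus a constant.

Let $d\ge0$ be the gap between blocks $b$ and $b+1$. Average (20) over these two blocks and subtract. Almost everywhere on $\{d>0\}$,

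$$\dot d\le-s+\sigma d-\frac{I^{b+1}}{N_{b+1}}-\frac{I^{b-1}}{N_b}\le-s+\sigma d.$$

Here $s$ is the difference of the block averages of $\psi$ plus a constant, so $\dot s=d$. It follows that $\frac d{dt}(s^2+d^2)\le2\sigma d^2$ almost everywhere. Lemma 5, with $a=1$, shows that every gap is integrable. Hence so is $v$.

**Step 4: Contradiction.** Since $v$ is integrable, $\psi$ is bounded and $\xi\to0$. By (20), $\frac d{dt}|v|\le c(1+|v|)$. An integrable function with this one-sided bound tends to zero.

Fix a large $t$ and apply (18) to the $n$th solution. For large $n$ we get $F_n(t)^2<\frac12$, which contradicts the failure of (19). ∎

### B. Proof of Theorem 2(c)

Arrange the nodes in levels $0,1,\dots,2n$. Levels $0$ and $2n$ contain $m$ nodes each, and every other level contains one. Join each node of an even level, as anode, to the nodes of the adjacent odd levels. The result is an oriented tree with $N=2m+2n-1$ nodes.

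Let the conductances between adjacent levels be equal and sum to $k\ge n$. Solutions that start constant on levels remain so. Write $d_1,\dots,d_{2n}$ for the forward voltages between levels, and put $I=k\sum_e(d_e)_+$. Assume $\sigma\le1$. All constants below are absolute.

Let $q$ be the unit vector proportional to the level minus $n$. Write $\phi=aq+b$ with $b\perp q,\mathbf 1$, and start from $a=1$, $\dot a=0$, $b=\dot b=0$. Then

$$\ddot a-\sigma\dot a+a=f:=-q^{\mathrm T}\nabla\Psi(v),\qquad|f|\le\frac I{n\sqrt{2m}}.$$

Suppose that $v$ is bounded. Then $\phi$ grows at most linearly, and the numbers

$$a_*=\sup_te^{-\sigma t/4}|(a,\dot a)|,\qquad b_*=\sup_te^{-\sigma t/4}|(b,\dot b)|$$

are finite.

The indicator $\chi$ of the odd levels has norm $\sqrt n$ and is orthogonal to $q$. Therefore $I=\chi^{\mathrm T}(\ddot b-\sigma\dot b+b)$. With $\varepsilon=(mn)^{-1/2}$, this gives

$$\int_t^{t+1}|f|\le c\,\varepsilon\,b_*e^{\sigma t/4}. \tag{21}$$

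Free solutions of the equation for $a$ grow like $e^{\sigma t/2}$. Since $a_*<\infty$, variation of constants from infinity gives

$$|(a,\dot a)(t)|\le c\int_t^\infty e^{-\sigma(s-t)/2}|f(s)|\,ds.$$

Hence

$$a_*\le c\,\varepsilon\,b_*/\sigma. \tag{22}$$

The energy identity for $b$ is

$$\tfrac12|(b,\dot b)(t)|^2=\int_0^t\big(\sigma|\dot b|^2-p-\dot af\big). \tag{23}$$

Compare $v$ with the affine function of the level that agrees with it at levels $0$ and $2n$. This shows that $|\dot b|\le\sqrt{2n}\sum_e|d_e|$.

The linear functional $S(v)=\sum_ed_e$ vanishes on $q$ and has norm at most $c\sqrt n$ on level-constant vectors. Since $\sum_e|d_e|=2\sum_e(d_e)_+-S(\dot b)$, we obtain

$$|\dot b|\le4n\sqrt{p/k}-\sqrt{2n}\,S(\dot b).$$

Insert this into $|\dot b|^2\le b_*e^{\sigma t/4}|\dot b|$. Apply the Cauchy–Schwarz and Young inequalities to the first term, and integrate the second by parts. Using $k\ge n$, we get

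$$\sigma\int_0^t|\dot b|^2\le\int_0^tp+c\,n\sigma\,b_*^2e^{\sigma t/2}.$$

By (21), $\int_0^t|\dot af|\le c\,\varepsilon\,a_*b_*e^{\sigma t/2}/\sigma$. Combining these bounds with (22) and (23) gives an absolute $c_0\ge1$ such that

$$b_*^2\le c_0\Big(n\sigma+\frac1{mn\sigma^2}\Big)b_*^2.$$

Take $\sigma=1/(3c_0n)$ and $m=n\lceil27c_0^3\rceil$. The coefficient on the right is at most $2/3$, so $b_*=0$. Then (22) gives $a_*=0$, which contradicts $a(0)=1$. Hence $v$ is unbounded. Finally, $\sigma\le c/N$, and both $n$ and $k\ge n$ are arbitrary. ∎
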